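\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Shape and Mass-Distribution Identifiability of a Hyperelastic Soft Robot with a Single IMU on a Fully Actuated Hub}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies what a soft robot can learn about its own body from its thrust and one inertial measurement unit. The robot is a smooth, lossless, three-dimensional hyperelastic body, possibly immersed in an ideal fluid. It is bonded to a fully actuated rigid hub, and we know whether the hub is embedded in it or encloses it. The material touching the hub is uniform and isotropic and satisfies two explicit inequalities, but is otherwise unknown. First, we prove that the noise-free response from rest, taken to all orders in the amplitude, determines the inertia of the hub, the shape of the bonded surface, and the complete dynamic Dirichlet-to-Neumann map on that surface. Second, for constant Lam\'e moduli and a known fluid, we prove that it determines the moduli, the shape of the body with all its cavities, the entire mass density field, and the added mass in every configuration. Examples show that the inequalities hold for a standard rubber model and that no fixed finite order of the response is enough.
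\end{abstract}

\section{INTRODUCTION}
Underwater robots modeled on salps are meant to be small, deformable, and lightly instrumented. Their mass distribution and added mass are hard to measure before deployment, so one would like the robot to infer them from its own motion. Andrews and Morgansen \cite{AM} give conditions for local observability of the masses and inertias of a planar chain of rigid links, with a thruster and an inertial measurement unit (IMU) on every link. They leave open what happens to observability when the links are soft.

A count of unknowns suggests that it is lost. The free motion of a rigid body reveals only ten numbers: its mass, center of mass, and inertia tensor. A soft body has an unknown surface and an unknown density, which is a function of three variables, whereas its frequency response at an IMU is a $6\times6$ matrix function of one variable. This count, however, ignores the nonlinearity of the material.

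For rigid multibody systems with measured joint angles, the identifiable inertial parameters are characterized in \cite{AVN,WNS}. Observability has also been used to place sensors on soft robots \cite{SFS}. Uniqueness theorems for elastic continua typically start from the Dirichlet-to-Neumann (DN) map, for which arbitrary displacement fields are imposed on a surface and the traction is recorded at each of its points. This is the setting of \cite{Zhai,OAI} for linear elasticity and of \cite{UZ} for nonlinear elasticity; local boundary data for the density are studied in \cite{JWY}. That nonlinear wave interactions supply extra information was shown in \cite{KLU}. Tzou \cite{Tzou} used this to reduce the receivers of a semilinear wave equation to one point, while keeping arbitrary sources on an open set.

This work shows that one rigid part with thrusters and an IMU is as informative as such a continuum of actuators and sensors. We treat a smooth, lossless hyperelastic body and noise-free data from rest. The material along the rigid part must be uniform, isotropic, and nondegenerate in the sense of \eqref{eq:nd}, and we must know whether that part is embedded or enclosing. Theorem~\ref{thm:dn} then recovers the bonded surface and the whole DN map on it. No material constant is known beforehand, the interior may be inhomogeneous and anisotropic, and no genericity is assumed beyond \eqref{eq:nd}. For constant Lam\'e moduli and a known fluid, Theorem~\ref{thm:body} recovers the shape, the density field, and the added mass. The method is a continuum version of the observation space of Hermann and Krener \cite{HK}, in which fast hub motions play the role of Lie derivatives.

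Section~\ref{sec:model} gives the model and Section~\ref{sec:meas} defines the data. Section~\ref{sec:obsv} constructs the substitutes for Lie derivatives. Section~\ref{sec:analysis} proves a rank condition and recovers the DN map, and Section~\ref{sec:body} recovers the body. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:concl} discusses limitations.

\section{SOFT-BODY SYSTEM MODEL}\label{sec:model}
Coordinates are those of the IMU frame at rest. The soft body occupies a bounded connected open set $\Omega\subset\R^3$ with smooth boundary. One component $\Gamma$ of $\partial\Omega$ is bonded to a rigid \emph{hub}. The hub is \emph{embedded} if $\Gamma$ is an inner component and is a \emph{casing} if $\Gamma$ is the outer one. We write $n$ for the unit normal on $\Gamma$ pointing into $\Omega$, and $\nu$ for the outward normal on $\Sigma=\partial\Omega\setminus\Gamma$.

The density $\rho(x)>0$ and stored energy $W(x,G)$ are smooth up to the boundary, where $G=\nabla u$ is the displacement gradient. The energy is frame indifferent, and the stress is $P=\partial_GW$. We take $W(x,0)=0$ and $P(x,0)=0$, with $C=\partial_GP(x,0)$ positive definite on symmetric matrices. The Lagrangian is
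\begin{equation}\label{eq:lag}
\mathcal L=\int_\Omega\big(\tfrac12\rho|\dot u|^2-W\big)\,dx+\tfrac12\int_\Sigma \dot u\cdot M_a(u)\dot u\,dS .
\end{equation}
For an embedded hub, the last term is the kinetic energy of an unbounded ideal fluid in circulation-free potential flow around the deformed outer surface \cite{Lamb}. Thus $M_a(u)$ is the added-mass operator. Cavities are empty, and $M_a=0$ for a casing or in the absence of fluid. Let $\mathcal F$ be the Euler--Lagrange expression of this term. We use two standard consequences of elliptic theory for the exterior Neumann problem. The operator $M_a(0)$ is symmetric, nonnegative, and pseudodifferential of order $-1$. The Taylor coefficients of $\mathcal F$ in $(u,\dot u,\ddot u)$ are continuous multilinear maps on $C^\infty(\Sigma)$.

The hub pose is $q=(p,r)\in\R^6$, with rotation $R=\exp(r\times)$. For $\xi\in\R^6$ put
\[
d(q,x)=p+(R-I)x,\qquad b_\xi=\partial_qd(q,x)\,\xi .
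\]
A vector $b\in\R^3$ is identified with the translation $\xi=(b,0)$, for which $b_\xi=b$. The equations of motion are
\begin{equation}\label{eq:pde}
\rho\ddot u=\dv P,\qquad P\nu|_\Sigma=-\mathcal F,\qquad u|_\Gamma=d(q,x).
\end{equation}
The hub has a constant $6\times6$ body-frame inertia matrix $M$, which includes the added mass of a casing. If $H_M$ is the Euler--Lagrange expression of its kinetic energy, the generalized thrust $Q\in\R^6$ satisfies
\begin{equation}\label{eq:hub}
\xi\cdot Q=\xi\cdot H_M(q,\dot q,\ddot q)-\int_\Gamma F_\xi\,dS,\quad F_\xi=Pn\cdot b_\xi .
\end{equation}

Every robot in this paper satisfies the following assumptions:
\begin{enumerate}
\item The hub is fully actuated.
\item For $x\in\Gamma$, $\rho(x)$ and $W(x,\cdot)$ are independent of $x$, and $W(x,\cdot)$ is isotropic.
\item Let $c_P(z)$ and $c_S(z)$ be the longitudinal and shear wave speeds of this material in the direction $n$, measured in reference coordinates, under the strain $G=z\,n\otimes n$. Then
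\begin{equation}\label{eq:nd}
c_S'(0)\ne0,\qquad (c_S/c_P)'(0)\neq0 .
\end{equation}
\end{enumerate}
Condition \eqref{eq:nd} concerns the classical acoustoelastic effect \cite{HuK} and involves only second- and third-order elastic constants. Positivity of $C$ gives $c_P(0)>c_S(0)$.

\section{IMU MEASUREMENT MODEL}\label{sec:meas}
\subsection{Small-Amplitude Response}
The IMU measures $R^{\mathsf T}\ddot p$ and $R^{\mathsf T}\dot R$. For a robot that starts at rest, these signals determine $q(t)$ by integration. The records of thrust and IMU readings therefore form the graph of the map $q(\cdot)\mapsto Q(\cdot)$.

The \emph{response} is the Volterra series of this map. Its term of order $m$ is the coefficient of $\eps_1\cdots\eps_m$ in $Q(t)$ when $q=\sum\eps_jq_j(t)$, with the $q_j$ smooth and zero for $t\le0$. It is computed from \eqref{eq:pde} and \eqref{eq:hub} by solving finitely many linear problems, so its definition needs no nonlinear existence theory. Whenever solutions depend smoothly on the amplitudes, equal records give equal responses. We assume only the latter equality.

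\subsection{Exponential Tests}
Let $\mathbb A$ be the commutative real algebra generated by $\eps_1,\dots,\eps_m$ with $\eps_j^2=0$. Smooth functions are evaluated on $\mathbb A$ by Taylor's formula. Given real rates $s_j$, write $\eps_I=\prod_{j\in I}\eps_j$ and $s_I=\sum_{j\in I}s_j$, and define $\frac{d}{dt}\eps_I=s_I\eps_I$. Thus $\eps_j$ stands for an infinitesimal multiple of $e^{s_jt}$.

A \emph{test} is a finite, possibly empty, list of \emph{tones}, each with its own $\eps_j$ and $s_j$. A \emph{rigid} tone carries a vector $\xi_j\in\R^6$, and a \emph{free} tone carries a field $f_j\in C^\infty(\Gamma;\R^3)$. We solve \eqref{eq:pde} for $u=\sum_{I\ne\emptyset}\eps_Iu_I$, now with
\[
q=\sum_{\rm rigid}\eps_j\xi_j,\qquad u|_\Gamma=d(q,x)+\sum_{\rm free}\eps_jf_j .
\]
A test is rigid if all its tones are. The hub cannot produce free tones; they are a device of the proof.

Each $u_I$ solves a problem
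\begin{equation}\label{eq:lin}
\begin{gathered}
\rho s^2u-\dv(C\nabla u)=g_1,\qquad u|_\Gamma=f,\\
(C\nabla u)\nu+s^2M_a(0)u=g_2\ \text{ on }\Sigma,
\end{gathered}
\end{equation}
with $s=s_I$ and with $g_1,g_2$ built from the $u_J$, $J\subsetneq I$. By Korn's inequality, \eqref{eq:lin} is coercive for \emph{every} real $s$. Its solution is unique, smooth, and real analytic in $s$, with Sobolev bounds polynomial in $s$. For $g_1=g_2=0$, the \emph{DN map} is
\[
\Lambda(s)f=(C\nabla u)n|_\Gamma .
\]
For $s>0$ it is the Laplace transform of the time-domain DN map of the linearized equations.

\begin{lemma}\label{lem:tests}
The response determines $Q\in\mathbb A^6$ in every rigid test.
\end{lemma}
\begin{proof}
Suppose first that all $s_j>0$. By time invariance we may use $q_j=\chi(t+L)e^{s_jt}\xi_j$, where $\chi$ is a smooth step from $0$ to $1$. Fix $0<\delta<\min s_j$. As $L\to\infty$, these inputs converge in the space of smooth functions on $t\le0$ whose derivatives are all $O(e^{\delta t})$. This space is closed under products. The energy estimate, applied to time derivatives and followed by elliptic regularity, shows that the linear evolution problem is uniquely and continuously solvable in it. The coefficients of the solution therefore converge to $u_Ie^{s_It}$. Analyticity in $(s_j)\in\R^m$ extends the conclusion to all real rates.
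\end{proof}

\section{NONLINEAR OBSERVABILITY}\label{sec:obsv}
In finite dimensions, one generates measurable functions by Lie differentiation and checks that their differentials span \cite{HK}. Here an \emph{output} is a smooth function $F(x,q,G)$, defined for $x\in\Gamma$ and $(q,G)$ near zero. Its value in a test is
\[
\val F=\int_\Gamma F(x,q,\nabla u)\,dS\in\mathbb A .
\]

\subsection{Fast Tones}
Let $\nabla_v$ denote differentiation of $v\mapsto F(x,q,G+\rho\,v\otimes n)$ at $v=0\in\R^3$. Then $\nabla_vW/\rho=Pn$, and we set
\[
A=\nabla_v^2W/\rho,\qquad T=\nabla_v^3W/\rho,\qquad S=A^{-1/2}.
\]
For $\xi,\xi_1,\xi_2\in\R^6$ and $\theta>0$, write $b_j=b_{\xi_j}$ and $b_0=A^{-1}\nabla_vF$, and define
\begin{align}
X_\xi F&=\nabla_vF\cdot Sb_\xi,\notag\\
D_\theta F&=\nabla_v^2F(Sb_1,Sb_2)-T(b_0,Sb_1,Sb_2)+I_\theta,\label{eq:D}\\
I_\theta&=\!\int_0^\infty\!\! T\big(Se^{-yS}b_0,Se^{-\theta yS}b_1,Se^{-(1+\theta)yS}b_2\big)dy.\notag
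\end{align}

\begin{lemma}\label{lem:fast}
Fix a test and let $\tau\to+\infty$.
\begin{enumerate}
\item Add a rigid tone $\xi$ with rate $\tau$ and variable $\eta$. The $\eta$-coefficient of the value of $F$ is $-\tau\val{X_\xi F}+O(1)$.
\item Add rigid tones $\xi_1,\xi_2$ with rates $-\theta\tau$, $(1+\theta)\tau$ and variables $\eta_1,\eta_2$. The $\eta_1\eta_2$-coefficient of the value of $F$ is $\theta(1+\theta)\tau^2\val{D_\theta F}+O(\tau)$.
\end{enumerate}
The brackets refer to the original test.
\end{lemma}
\begin{proof}
In the second case the solution is $u+\eta_1z_1+\eta_2z_2+\eta_1\eta_2z_0$, where $u$ solves the original test. Put $(\sigma_0,\sigma_1,\sigma_2)=(1,-\theta,1+\theta)$, $\mathbf C=\partial_GP(x,\nabla u)$, and $\mathbf T=\partial_G^2P(x,\nabla u)$. Then
\[
\rho\big(\tau\sigma_j+\tfrac d{dt}\big)^2z_j=\dv(\mathbf C\nabla z_j+N_j),
\]
with $N_1=N_2=0$ and $N_0=\mathbf T(\nabla z_1,\nabla z_2)$. On $\Gamma$ we have $z_1=b_1$, $z_2=b_2$, and $z_0=\partial_q^2d(\xi_1,\xi_2)$.

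Near $\Gamma$, use as coordinates the foot point on $\Gamma$ and $y=\tau\rho|_\Gamma\operatorname{dist}(x,\Gamma)$. Seek $z_1$, $z_2$, and $z_0/\tau$ as series in $\tau^{-1}$ whose terms decay exponentially in $y$. Each term solves $\sigma_j^2U-AU''=g$, with $U(0)$ prescribed and with $g$ already known and exponentially decaying. This is uniquely solvable because $A$ is a positive definite matrix plus nilpotent terms. A truncated series, cut off away from $\Gamma$, vanishes near $\Sigma$ and satisfies the equations to any prescribed order in $\tau^{-1}$ in any $C^k$ norm. The error solves a triangular system of problems \eqref{eq:lin}. The polynomial bounds for \eqref{eq:lin} thus show that the series are asymptotic expansions in every $C^k(\overline\Omega)$.

The leading terms are $U_j=e^{-|\sigma_j|yS}b_j$ for $j=1,2$, and the solution of
\[
U_0=\big(AU_0'+T(\cdot,U_1',U_2')\big)',\qquad U_0(0)=0 .
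\]
Multiply by $V=e^{-yS}b_0$, which satisfies $AV''=V$, and integrate by parts:
\[
\nabla_vF\cdot U_0'(0)=-T(b_0,U_1',U_2')\big|_{y=0}-\!\int_0^\infty\!\!T(V',U_1',U_2')\,dy .
\]
The $\eta_1\eta_2$-coefficient of $F$ on $\Gamma$ is
\[
\tau^2\big[\nabla_vF\cdot U_0'+\nabla_v^2F(U_1',U_2')\big]_{y=0}+O(\tau),
\]
which gives \eqref{eq:D}. The first case uses only $U_1$, with $\sigma_1=1$.
\end{proof}

Like a parametric acoustic array \cite{West}, this construction uses the mixing of fast signals to obtain spatial patterns that the transducer itself does not have.

\subsection{Reciprocity}
The next lemma turns new sensors into new actuators.

\begin{lemma}\label{lem:recip}
The tractions $Pn|_\Gamma$ in all rigid tests determine $\val{F_\xi}$ in all tests with at most one free tone.
\end{lemma}
\begin{proof}
Every coefficient is the top coefficient of a subtest, so it suffices to treat top coefficients. Let tone $1$ be free. Add a rigid tone $\xi$ with variable $\eps_0$, choosing its rate so that all rates sum to zero. Time derivatives then have zero top coefficient. Apply the derivation $\partial_j=\eps_j\,\partial/\partial\eps_j$ to \eqref{eq:lag} and use the equations of motion:
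\[
\partial_j\mathcal L=\int_\Gamma Pn\cdot\partial_ju\,dS+\tfrac d{dt}(\cdots).
\]
The top coefficient of $\partial_j\mathcal L$ is that of $\mathcal L$, for every $j$. For $j=0$ we have $\partial_0u=\eps_0b_\xi$ on $\Gamma$, which gives the top coefficient of $\val{F_\xi}$ in the original test. For $j=1$ we have $\partial_1u=\eps_1f_1$ on $\Gamma$, which gives the pairing of $f_1$ with a traction coefficient of the rigid test $\eps_1=0$.
\end{proof}

\section{OBSERVABILITY ANALYSIS}\label{sec:analysis}
We first extract from $D_\theta$ an operator that multiplies outputs by functions of position. It yields a rank condition, which is then used to compare two robots.

\subsection{A Multiplication Operator}
Let $a_1<a_2\le a_3$ be the eigenvalues of $S$, with mutually orthogonal rank-one eigenprojections $\Pi_i$. Let $\ell$ be the unit eigenvector for $a_1$ that is close to $n$. At $G=0$ we have $\ell=n$, $a_1=a_P:=1/(\rho c_P)$, and $a_2=a_3=a_S:=1/(\rho c_S)$. Integration gives
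\[
I_\theta=\sum_{i,j,k}\frac{a_ia_ja_k\,T(\Pi_ib_0,\Pi_jb_1,\Pi_kb_2)}{a_i+\theta a_j+(1+\theta)a_k}.
\]
Put $\kappa=a_P/a_S\in(0,1)$. At $G=0$ the denominators vanish only at points $\theta\le-1$ and at the two points
\begin{equation}\label{eq:poles}
\theta_*:=-\frac{1+\kappa}2<-\frac{2\kappa}{1+\kappa}
\end{equation}
of $(-1,0)$. The point $\theta_*$ arises only from $i=1$ and $j,k\in\{2,3\}$. The denominators are the eigenvalues of a matrix on $(\R^3)^{\otimes3}$ that is smooth in $G$ and affine in $\theta$, and $I_\theta$ is expressed through its inverse. Hence the Taylor coefficients of $D_\theta F$ are rational in $\theta$, with poles only at the listed points.

Integrating over a small circle about $\theta_*$, define the output
\begin{equation}\label{eq:Y}
YF=\frac1{2\pi i}\oint(\theta-\theta_*)D_\theta F\,d\theta=m\;\ell\cdot\nabla_vF .
\end{equation}
Here $m$ is the smooth function
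\[
m=\sum_{j,k\ge2}\frac{a_1^3a_ja_k(\theta_{jk}-\theta_*)}{a_j+a_k}\,T(\ell,\Pi_jb_1,\Pi_kb_2),
\]
with $\theta_{jk}=-(a_1+a_k)/(a_j+a_k)$. It vanishes at $G=0$. To each operator $Y=Y_{\xi_1\xi_2}$ we associate the function on $\R^3\times\R\mathrm P^2$
\[
h(x,\ell)=b_1\cdot b_2-(b_1\cdot\ell)(b_2\cdot\ell)\qquad(q=0).
\]
The sum $Y_0=\sum_iY_{e_ie_i}$ over the three unit translations has $h=2$.

Now take $q=0$ and $G=\rho\,v\otimes n$, and write $v=zn+w$ with $w\perp n$. Let $\mathcal D$ be the Banach algebra of pairs $(f,\omega)$, consisting of a continuous function and a continuous tangent field on $\Gamma$, with the product
\[
(f_1,\omega_1)(f_2,\omega_2)=(f_1f_2,\ f_1\omega_2+f_2\omega_1).
\]
Define $J(F)\in\mathcal D$ to be the value and the $w$-gradient of $\ell\cdot\nabla_vF$ at $v=0$.

\begin{lemma}\label{lem:jet}
There are nonzero constants $\gamma$ and $c$ such that $\nabla_vm=\gamma h(x,n)\,n$ at $v=0$, and
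\[
J(YF)=\gamma\,\big(h(x,n),\,c\,\partial_\ell h(x,n)\big)\,J(F).
\]
\end{lemma}
\begin{proof}
By isotropy, the normal energy $E(v)=W(x,\rho\,v\otimes n)/\rho$ has the form
\[
E=E_0(z)+\tfrac12A_S(z)|w|^2+O(|w|^4).
\]
Put $A_P=E_0''$. Up to a rescaling of $z$, we have $A_P=(\rho c_P)^2$ and $A_S=(\rho c_S)^2$. Modulo $O(|w|^2)$,
\[
A(v)=A(zn)+A_S'(z)(w\otimes n+n\otimes w).
\]
To the same order this is the conjugate of $A(zn)$ by the rotation $\exp\big(c(z)(w\otimes n-n\otimes w)\big)$, where $c(z)=A_S'/(A_P-A_S)$. So the eigenvalues do not change to first order in $w$, and $\ell=n+c(z)w+O(|w|^2)$.

The components of $T$ with an odd number of tangential slots are $O(|w|)$. For $e,e'\perp\ell$ this gives $T(\ell,e,e')=A_S'(z)\,e\cdot e'+O(|w|^2)$. Therefore
\begin{gather*}
m=\beta(z)\,h(x,\ell)+O(|w|^2),\\
\beta(z)=-\tfrac14a_P(z)^3a_S(z)\big(\kappa(z)-\kappa(0)\big)A_S'(z),
\end{gather*}
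where $a_P,a_S,\kappa$ are evaluated at $v=zn$. We have $\beta(0)=0$, while $\gamma=\beta'(0)$ and $c=c(0)$ are nonzero by \eqref{eq:nd}. This proves the first claim. On $z=0$ we have $m=O(|w|^2)$ and $\ell\cdot\nabla_vm=\gamma h(x,\ell)+O(|w|^2)$. Applying $\ell\cdot\nabla_v$ to \eqref{eq:Y} proves the second.
\end{proof}

\subsection{Observability Space}
Let $\mathcal O$ be the smallest linear space that contains all $F_\xi$ and is closed under all $X_\xi$ and $Y$. It satisfies the following rank condition.

\begin{lemma}\label{lem:rank}
If $g\in C(\Gamma;\R^3)$ and $\int_\Gamma\nabla_vF(x,0,0)\cdot g\,dS=0$ for all $F\in\mathcal O$, then $g=0$.
\end{lemma}
\begin{proof}
For two translations, the functions $h$ give the matrix $\Pi=I-\ell\otimes\ell$. For a translation and a rotation, they give the map $r\mapsto\Pi(r\times x)$, which depends linearly and injectively on $x$. Hence they embed $\R^3\times\R\mathrm P^2$ smoothly in a Euclidean space, and polynomials in them are dense in $C^1(\Gamma\times\R\mathrm P^2)$.

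The map $\psi\mapsto(\psi(x,n),c\,\partial_\ell\psi(x,n))$ is a continuous algebra homomorphism from this space to $\mathcal D$. Its range is dense, since it sends $f+(\ell\cdot n)(\ell\cdot\omega)/c$ to $(f,\omega)$. By Lemma~\ref{lem:jet}, the closure of $J(\mathcal O)$ is therefore an ideal. For a translation $b$, the first entry of $J(F_b)$ is $A_P(0)\,b\cdot n$. The ideal thus contains $\sum_i(e_i\cdot n,0)J(F_{e_i})$, which has first entry $A_P(0)$ and is invertible. So $J(\mathcal O)$ is dense in $\mathcal D$.

Let $F\in\mathcal O$ and $J(F)=(f,\omega)$. At $v=0$ we have $\nabla_vY_0F=2\gamma fn$. Thus $\int f\,g\cdot n\,dS=0$ for a dense set of $f$, and $g$ is tangential. Let $m_0$ be the multiplier of $Y_0$. Since $m_0$ and $g\cdot\nabla_vm_0$ vanish at $v=0$, the hypothesis applied to $X_bY_0F$ reads
\[
\int_\Gamma\big[2\gamma a_P(b\cdot n)\,\omega\cdot g+f\,g\cdot\nabla_v(X_bm_0)\big]dS=0 .
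\]
By density this holds for $f=0$ and every $\omega$. Hence $(b\cdot n)g=0$ for every $b$.
\end{proof}

\subsection{The Hub and the Bonded Surface}
For the rest of this section, consider two robots with the same response whose hubs are both embedded or both casings. A tilde marks the second robot. Outputs $F$ and $\tilde F$ are \emph{matched} on a class of tests if their values agree in each of those tests. If the class is closed under adding rigid tones, Lemma~\ref{lem:fast} shows that $X_\xi$ and $D_\theta$ preserve matching. By rationality in $\theta$, so do contour integrals of $(\theta-\theta_*)D_\theta$ over a common circle avoiding the poles. We call $F\in\mathcal O$ and $\tilde F\in\tilde{\mathcal O}$ \emph{corresponding} if they are given by the same expression in $F_\xi$, $X_\xi$, and $Y$.

\begin{lemma}\label{lem:hub}
The robots have the same $M$, $\Gamma$, $n$, $a_P$, and $a_S$. Corresponding outputs are matched on rigid tests, and $n\cdot\nabla_vF=n\cdot\nabla_v\tilde F$ at $(x,0,0)$ for all $x\in\Gamma$.
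\end{lemma}
\begin{proof}
For one rigid tone of rate $\tau$, the coefficient of $Q$ is $\tau^2M\xi+O(\tau)$ by Lemma~\ref{lem:fast}. So $M=\tilde M$, and by \eqref{eq:hub} and Lemma~\ref{lem:tests} the outputs $F_\xi$ are matched on rigid tests. For $k\ge1$, Lemma~\ref{lem:jet} shows that the value of $X_bY_k\cdots Y_1F$ in the empty test is
\begin{equation}\label{eq:mom}
a_P\gamma^k\int_\Gamma(b\cdot n)\,(h_1\cdots h_k)(x,n)\;n\cdot\nabla_vF\,dS .
\end{equation}
Taking $F=F_b$ and summing over $b=e_1,e_2,e_3$ gives
\begin{equation}\label{eq:mom2}
a_P^{-1}\gamma^k\int_\Gamma(h_1\cdots h_k)(x,n)\,dS .
\end{equation}

Suppose $\kappa>\tilde\kappa$. Then $-1<\theta_*<\tilde\theta_*$, so by \eqref{eq:poles} the second robot has no pole near $\theta_*$. Hence $Y_0F_b$ is matched with zero. This is impossible, since \eqref{eq:mom2} is nonzero for $k=1$ and $h_1=2$. By symmetry $\kappa=\tilde\kappa$, so corresponding outputs are matched.

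Using $Y_0$ once and twice in \eqref{eq:mom2} gives $\gamma=\tilde\gamma$. The functions $h$ separate the points of $\R^3\times\R\mathrm P^2$. By the Stone--Weierstrass theorem, the measures $a_P^{-1}dS$ on $\Gamma$ and $\tilde a_P^{-1}dS$ on $\tilde\Gamma$ coincide. Thus $\Gamma=\tilde\Gamma$, $a_P=\tilde a_P$, and $a_S=\tilde a_S$. The normals agree because the hubs are of the same type. The last claim follows in the same way from \eqref{eq:mom}.
\end{proof}

\subsection{The Material on the Bonded Surface}
\begin{lemma}\label{lem:law}
The normal energies $E$ and $\tilde E$ have the same Taylor series at $v=0$.
\end{lemma}
\begin{proof}
The quadratic terms agree by Lemma~\ref{lem:hub}. Suppose the first nonzero homogeneous term $\delta$ of $E-\tilde E$ has degree $N\ge3$. Put $Z=A^{1/2}$. Then $Z-\tilde Z=B(v)+O(|v|^{N-1})$, where $B$ is homogeneous of degree $N-2$ and
\begin{equation}\label{eq:syl}
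Z(0)B+BZ(0)=\nabla^2\delta .
\end{equation}
For translations $b,b'$ we have $X_bF_{b'}=b'\cdot Zb$. Apply $j\le N-2$ further operators $X_{b_i}$, with $b_i$ translations. Since $S-\tilde S=O(|v|^{N-2})$, the resulting outputs of the two robots differ by
\[
\prod_{i=1}^j\big(S(0)b_i\cdot\nabla\big)\,b'\cdot B(v)b+O(|v|^{N-1-j}).
\]
For $j=N-3$, the last claim of Lemma~\ref{lem:hub} gives $\partial_zB=0$. By \eqref{eq:syl} and homogeneity, $\partial_z\delta=0$. Isotropy then forces $\delta=\alpha|w|^N$ for a constant $\alpha$. For $j=N-2$, the empty test gives $\int_\Gamma\tr B(S(0)b)\,dS=0$ for all $b$. But \eqref{eq:syl} gives $\tr B=\frac12\alpha a_SN^2|w|^{N-2}$. Hence $\alpha=0$, a contradiction.
\end{proof}

\subsection{Recovery of the DN Map}
\begin{lemma}\label{lem:trac}
The tractions $Pn|_\Gamma$ of the two robots agree in every rigid test, and $\Lambda(s)-\tilde\Lambda(s)$ does not depend on $s$.
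\end{lemma}
\begin{proof}
In a rigid test, $\nabla u=R-I+\rho\,v\otimes n$ on $\Gamma$ for some $\mathbb A$-valued field $v$. On such gradients, frame indifference gives $W/\rho=E(R^{\mathsf T}v)$. The restrictions of $F_\xi$, $X_\xi$, and $Y$ are built from this function and the $b_\xi$ alone. By Lemma~\ref{lem:law}, corresponding outputs have the same Taylor series in $(q,v)$.

Suppose $I$ is minimal with $v_I\ne\tilde v_I$. Comparing $\eps_I$-coefficients gives
\[
\int_\Gamma\nabla_vF(x,0,0)\cdot(v_I-\tilde v_I)\,dS=0\qquad(F\in\mathcal O),
\]
contrary to Lemma~\ref{lem:rank}. So $v=\tilde v$, and the tractions $R\nabla E(R^{\mathsf T}v)$ agree.

By Lemma~\ref{lem:recip}, the $F_\xi$ are now matched on tests with at most one free tone. Hence so are all corresponding outputs. Take the test consisting of one free tone $f$ of rate $s$, with solution $u(s)$. On $\Gamma$,
\[
\nabla u(s)-\nabla u(0)=\rho\,g\otimes n,\quad A(0)g=\Lambda(s)f-\Lambda(0)f .
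\]
Subtracting the matching identities for the rates $s$ and $0$ gives $\int_\Gamma\nabla_vF\cdot(g-\tilde g)\,dS=0$ for all $F\in\mathcal O$. By Lemma~\ref{lem:rank}, $g=\tilde g$.
\end{proof}

These lemmas combine into the first main result.

\begin{theorem}\label{thm:dn}
Let two robots as in Section~\ref{sec:model}, with Assumptions 1--3, have the same response. Suppose their hubs are both embedded or both casings. Then they have
\begin{enumerate}
\item the same hub inertia $M$ and bonded surface $\Gamma$;
\item the same density $\rho$ and Lam\'e moduli $\lambda,\mu$ on $\Gamma$;
\item the same traction field on $\Gamma$ in every rigid test;
\item the same DN map $\Lambda(s)$ for every real $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Items 1 and 3 are in Lemmas~\ref{lem:hub} and \ref{lem:trac}. The rest is a boundary determination of a standard kind (compare \cite{Rach}). The construction in Lemma~\ref{lem:fast}, applied to \eqref{eq:lin} with datum $f$, gives
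\[
\Lambda(\tau)f\sim\tau\Lambda_0f+\Lambda_1f+\tau^{-1}\Lambda_2f+\cdots .
\]
In the rescaled equation each tangential derivative carries a factor $\tau^{-1}$. Each term containing curvature or a derivative of a coefficient carries at least one more. Hence $\Lambda_k$ is a differential operator of order at most $k$, and its symbol of order $k$ is that of the homogeneous half-space.

In the half-space, the tangential displacement orthogonal to the wave vector $\zeta$ decouples, with symbol
\[
-\sqrt{\rho\mu\tau^2+\mu^2|\zeta|^2}=-\frac{\tau}{a_S}-\frac{a_S\mu^2|\zeta|^2}{2\tau}+\cdots .
\]
Lemma~\ref{lem:trac} gives $\Lambda_2=\tilde\Lambda_2$, so $\mu=\tilde\mu$ on $\Gamma$. Equality of $a_S$ and $a_P$ then gives item 2. Consequently $\Lambda(s)-\tilde\Lambda(s)=\Lambda_1-\tilde\Lambda_1$ has order zero, so it is multiplication by a matrix field. It annihilates constant vectors, because $\Lambda(0)$ and $\tilde\Lambda(0)$ do. Hence it vanishes.
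\end{proof}

\section{SHAPE AND MASS DISTRIBUTION}\label{sec:body}
In the next two lemmas, $C$ is constant and isotropic, and $L=\dv C\nabla$. We write $u_f$ for the solution of \eqref{eq:lin} with $s=0$ and $g_1=g_2=0$. The Green matrix $\mathcal G(x,y)$ of this static problem differs from the Kelvin fundamental solution by a smooth function on $\Omega\times\Omega$.

\subsection{Shape}
The following is a standard singular-solution argument.

\begin{lemma}\label{lem:shape}
The data $C$, $\Gamma$, $n$, and $\Lambda(0)$ determine $\Omega$.
\end{lemma}
\begin{proof}
Let $O$ be the component of $\Omega\cap\tilde\Omega$ adjacent to $\Gamma$. Unique continuation gives $u_f=\tilde u_f$ in $O$ for all $f$. By Green's formula, $\mathcal G(\cdot,y)$ and $\tilde{\mathcal G}(\cdot,y)$ then have the same Cauchy data on $\Gamma$ for $y\in O$. Hence $\mathcal G=\tilde{\mathcal G}$ on $O\times O$.

If $O\ne\Omega$, there is a point $x_0\in\Omega\cap\partial O$, and it lies on $\tilde\Sigma$. All points $y\in\tilde\Omega$ near $x_0$ belong to $O$, so $(C\nabla_x\mathcal G(x_0,y))\tilde\nu=0$ for them. The Kelvin part of this expression is homogeneous of degree $-2$ in $y-x_0$, and the rest is bounded. The Kelvin part therefore vanishes on an open cone, and by analyticity for all $y\neq x_0$. Representing an arbitrary $\varphi\in C_c^\infty(\R^3;\R^3)$ by the Kelvin solution, we get $(C\nabla\varphi(x_0))\tilde\nu=0$, which is false. So $O=\Omega$, and likewise $O=\tilde\Omega$.
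\end{proof}

\subsection{Density}
The continuation of Green functions, the inversion, and the corrected exponentials in the next proof are adapted from the scalar argument of Dos Santos Ferreira, Kenig, Sj\"ostrand, and Uhlmann \cite{DKSU}.

\begin{lemma}\label{lem:dens}
If $\delta\in C(\overline\Omega)$ and $\int_\Omega\delta\,u_f\cdot u_g\,dx=0$ for all $f,g$, then $\delta=0$.
\end{lemma}
\begin{proof}
Enlarge $\Omega$ to $\Omega_1$ by a thin collar across $\Gamma$. Let $\mathcal G_1$ be its Green matrix, clamped on the new boundary and free on $\Sigma$. Extend $\delta$ by zero and suppose that $K=\operatorname{supp}\delta$ is nonempty. Let $O$ be the component of $\Omega_1\setminus K$ containing the collar. The integral
\[
\int\delta(x)\,\mathcal G_1(x,y)^{\mathsf T}\mathcal G_1(x,y')\,dx
\]
vanishes for $y,y'$ in the collar, and so, by analyticity in each variable, for $y,y'\in O$. Consequently
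\begin{equation}\label{eq:orth}
\int\delta\;\mathcal G_1\varphi\cdot\mathcal G_1\varphi'\,dx=0\qquad(\varphi,\varphi'\in L^2(O)).
\end{equation}

Since $\Omega_1$ is connected, $\partial O$ meets $\Omega_1$. So some open ball in $O$, with closure in $\Omega_1$, touches $K$. After a similarity, it is the unit ball and $e_1\in K$. Put $X=x/|x|^2-e_1$. For $|x|\ge1$ we have $|X|\le2$ and $X_1\le0$, with $X_1=0$ only at $x=e_1$. Choose $\chi\in C_c^\infty(\Omega_1\setminus\{0\})$ equal to $1$ in a neighborhood of $e_1$. Choose $\alpha>0$ with $X_1\le-2\alpha$ whenever $|x|\ge1$ and $x$ is outside that neighborhood.

Let $\zeta_\pm\in\mathbb C^3$ satisfy $\zeta_\pm\cdot\zeta_\pm=0$ and $|\zeta_\pm-(e_1\pm ie_2)|\le\alpha/8$. The functions $H_\pm=|x|^{-1}e^{\tau\zeta_\pm\cdot X}$ are harmonic for $x\ne0$, so $L\nabla H_\pm=0$ there. Split $-L(\chi\nabla H_\pm)$ into its parts in $|x|<1$ and $|x|\ge1$. The first part, $\varphi_\pm$, lies in $L^2(O)$. The second is $O(\tau^2e^{-7\alpha\tau/4})$. Hence, in $L^2(K)$,
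\[
\mathcal G_1\varphi_\pm=\nabla H_\pm+O(\tau^2e^{-7\alpha\tau/4}),\quad\nabla H_\pm=O(\tau e^{\alpha\tau/4}).
\]
Since $2\nabla H_+\cdot\nabla H_-=\Delta(H_+H_-)$, identity \eqref{eq:orth} gives
\[
\big\langle\Delta\delta,\ |x|^{-2}e^{\tau(\zeta_++\zeta_-)\cdot X}\big\rangle=O(e^{-\alpha\tau}),
\]
uniformly in $\zeta_\pm$.

The null cone has distinct tangent planes at $e_1\pm ie_2$, so the sums $\zeta_++\zeta_-$ fill a complex neighborhood of $2e_1$. Let $\vartheta$ be the push-forward of the compactly supported distribution $|x|^{-2}\Delta\delta$ under $x\mapsto X$. Cauchy's estimates give
\[
\big\langle\vartheta,\ X_2^jX_3^ke^{2\tau X_1}\big\rangle=O(e^{-\alpha\tau})\qquad(j,k\ge0).
\]
By the Phragm\'en--Lindel\"of and Paley--Wiener theorems, the projection of $X_2^jX_3^k\vartheta$ to the $X_1$-axis is supported in $X_1\le-\alpha/2$. Density of polynomials shows that $\vartheta$ is supported there too. Thus $\delta$ is harmonic near $e_1$. It vanishes in the unit ball, so it vanishes near $e_1$, contradicting $e_1\in K$.
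\end{proof}

\begin{theorem}\label{thm:body}
In the setting of Theorem~\ref{thm:dn}, suppose that each robot has a constant isotropic tensor $C$ and that both are in the same fluid. Then the robots have the same Lam\'e moduli, the same domain $\Omega$, and the same density $\rho(x)$. They also have the same added-mass operator $M_a(u)$ for every deformation $u$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:dn} gives $C=\tilde C$ and $\Lambda=\tilde\Lambda$. Lemma~\ref{lem:shape} gives $\Omega=\tilde\Omega$, and the shape and fluid determine $M_a$. By Green's formula, the $s^2$-coefficient of $-\int_\Gamma g\cdot\Lambda(s)f\,dS$ is
\[
\int_\Omega\rho\,u_f\cdot u_g\,dx+\int_\Sigma u_g\cdot M_a(0)u_f\,dS .
\]
The static solutions and the second term are common to both robots. Lemma~\ref{lem:dens} therefore applies to $\delta=\rho-\tilde\rho$.
\end{proof}

The topology of $\Omega$, the number of cavities, and the higher-order elastic coefficients away from $\Gamma$ are unrestricted in this theorem. Variable stiffness can be treated by combining Theorem~\ref{thm:dn} with results of other authors.

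\begin{corollary}
In the setting of Theorem~\ref{thm:dn}, let both hubs be casings, with $\Sigma=\emptyset$ and with isotropic $C(x)$. Then $\Omega$, $\lambda(x)$, and $\mu(x)$ agree. Suppose also that, for each robot and each of the metrics $\frac{\rho}{\lambda+2\mu}dx^2$ and $\frac\rho\mu dx^2$, the boundary is strictly convex and $\overline\Omega$ carries a strictly convex function. Then $\rho(x)$ agrees as well.
\end{corollary}
\begin{proof}
Here $\Omega$ is the region bounded by $\Gamma$, and $\Lambda$ is the DN map of the whole boundary. The preprint \cite{OAI} proves that the static map determines smooth Lam\'e moduli with $\mu>0$ and $3\lambda+2\mu>0$ on the closure of any bounded connected smooth domain in $\R^3$. Independently, \cite[Corollary 1]{Zhai} proves that the time-domain map over a sufficiently long interval determines $\lambda,\mu,\rho$ under the stated convexity conditions. That map is determined by its Laplace transform $\Lambda(s)$.
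\end{proof}

\section{EXAMPLES}\label{sec:ex}
\subsection{Materials}
For the compressible neo-Hookean model of rubber, with $D=\det(I+G)$ and bulk modulus $K$,
\[
W=\tfrac\mu2\big(D^{-2/3}|I+G|^2-3\big)+\tfrac K2(D-1)^2 .
\]
To first order in $z$, we find $\rho c_S^2=\mu-\frac23\mu z$ and $\rho c_P^2=K+\frac43\mu-\frac{28}9\mu z$. So \eqref{eq:nd} holds unless $K=10\mu/3$, and in particular for nearly incompressible materials. For the Saint Venant--Kirchhoff model, $\rho c_S^2=\mu+(\lambda+2\mu)z$ and $\rho c_P^2=(\lambda+2\mu)(1+3z)$ to first order. So \eqref{eq:nd} holds unless $\lambda=\mu$.

\subsection{Necessity of High Orders}
The theorems have no counterpart for the linear frequency response, or for any fixed truncation of the Volterra series.

\begin{proposition}
For every $m$ there are two robots whose responses agree through order $m$, which satisfy the other hypotheses of Theorem~\ref{thm:body}, and whose densities and DN maps differ.
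\end{proposition}
\begin{proof}
Take a uniform spherical hub inside a concentric spherical shell $\Omega$, with one isotropic energy satisfying \eqref{eq:nd}. Fix $N>m+1$. Choose $\rho$ constant near $\Gamma$ and invariant under rotation by $2\pi/N$ about $e_3$, but not axisymmetric. Rotate $\rho$ about $e_3$ through an angle $\phi$.

For inputs $q_i=g_i(t)\xi_i$ with fixed scalar profiles, the order-$j$ term of $\xi_0\cdot Q(t)$ is a $(j+1)$-linear form on $\R^6$. Rotating the robot rotates its arguments, so this term is a trigonometric polynomial in $\phi$ of degree at most $j+1$. It has period $2\pi/N$, so it is constant for $j\le m$. Some angle $\phi$ changes $\rho$, and then it changes $\Lambda$ by the proof of Theorem~\ref{thm:body}.
\end{proof}

\section{CONCLUSIONS}\label{sec:concl}
For a lossless hyperelastic robot satisfying Assumptions 1--3, with a hub of known type, thrust and one IMU determine the complete DN map on the bonded surface. With constant Lam\'e moduli and a known fluid, they determine the shape, the mass distribution, and the added mass. In this setting softness increases what an IMU can identify, from finitely many numbers to a surface and a field.

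These are uniqueness results for exact data of all orders and durations. They give no stability estimate or filter, and the use of analytic continuation suggests that reconstruction is badly conditioned. Damping, unknown initial vibrations, and underactuated hubs are not covered and remain open.

\end{document}
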